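\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\csp}{\varphi}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\BR}{\mathsf{BR}}
\DeclareMathOperator{\Reg}{\mathsf{Reg}}
\DeclareMathOperator{\Gain}{\mathsf{Gain}}
\DeclareMathOperator{\Loss}{\mathsf{Loss}}
\DeclareMathOperator{\OPT}{\mathsf{OPT}}

\title{Sharp Exponents for Pareto-Optimal Learning in Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

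\begin{document}
\maketitle

\begin{abstract}
A learner commits to an algorithm for a repeated game, and an optimizer with unknown payoffs best-responds. Arunachaleswaran, Collina and Schneider determined which no-regret algorithms with polytopal menus are Pareto-optimal for the learner. We remove the no-regret hypothesis from their theorem and make its conclusion quantitative.

Suppose the learner accepts a loss of at most $\eps$ per round against each optimizer. For every polytopal menu, we show that the largest average gain available in return is $\Theta(\eps^\alpha)$, where the exponent $\alpha$ is determined at the menu's worst vertices. The exponents that occur are exactly $1$, $1/2$, and the rationals in $[0,1/3]$. The menu is Pareto-optimal iff $\alpha>0$, and it is optimal for some full-support prior over optimizers iff $\alpha=1$.

No-swap-regret algorithms have exponent $1/2$ unless the learner's payoff matrix has a strict pure saddle point. Without such a saddle point, we also show that every no-regret algorithm, polytopal or not, is suboptimal by $\Omega(T)$ for every full-support prior. With one, every no-regret menu is optimal for some full-support prior.
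\end{abstract}

\section{Introduction}

An agent must publish an algorithm for playing a repeated game before learning what its opponent wants. Different algorithms suit different opponents, so the agent cannot expect one of them to be best against all. It can at least avoid algorithms that are \emph{Pareto-dominated}, meaning that some alternative is never worse and is sometimes much better. How much assurance does an algorithm gain by passing this test?

Arunachaleswaran, Collina and Schneider \cite{ACS24} introduced the test, together with a geometric method for applying it. They represent an algorithm by its \emph{menu} $\M$, the convex set of long-run distributions of play that the opponent (the optimizer) can bring about. Their main theorem says that a polytopal no-regret menu is Pareto-optimal iff its set $\M^-$ of worst outcomes for the learner equals that of the no-swap-regret menu $\M_{NSR}$. In particular, no-swap-regret algorithms pass.

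The test is sensitive to very small losses, however. An alternative is disqualified if it does slightly worse against one optimizer, whatever it gains against the others. A learner who can gain $\sqrt\eps$ on average by risking $\eps$ has good reason to switch algorithms, even if the present one is Pareto-optimal. We therefore ask for the rate at which losses can be exchanged for gains.

\subsection{Our results and techniques}

Consider all algorithms that do at most $\eps$ worse per round than $\M$ against every optimizer. Let $\Gamma_\M(\eps)$ be the largest gain over $\M$ that such an algorithm can obtain, averaged over optimizer payoffs. Pareto-optimality is the statement that $\Gamma_\M(0)=0$. We determine the whole function up to constant factors.

\begin{itemize}
\item Every polytopal menu, whatever its regret, has $\Gamma_\M(\eps)=\Theta(\eps^\alpha)$ for some $\alpha$, which we call its \emph{Pareto exponent}. The set of Pareto exponents over all games is exactly
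\[
\{1,\ 1/2\}\cup(\Q\cap[0,1/3]).
\]
This and the next item form our main result (Theorem~\ref{thm:main}).

\item The exponent is positive iff the menu is Pareto-optimal, and it is $1$ iff the menu is an optimal commitment for some full-support prior. Both properties have simple descriptions. Call a point of $\M$ \emph{forced} if it is the only outcome that $\M$ allows against some fixed mixed strategy. Then $\alpha=1$ iff $\M$ contains the learner's favorite outcome and every vertex of $\M^-$ is forced. For $\alpha>0$, the vertices need only be forced in the limit.

\item A polytopal no-regret menu has exponent $0$ if $\M^-\ne\M^-_{NSR}$. Otherwise the exponent is $1$ or $1/2$, according to whether the learner's payoff has a strict pure saddle point (Theorem~\ref{thm:nr}). The main theorem of \cite{ACS24} is the distinction between the first case and the other two.

\item For no-regret menus of arbitrary shape, we determine exactly which are optimal for a full-support prior. All are if there is a strict saddle point, and none are otherwise. In the latter case, allowing regret $\rho T$ raises the optimal expected utility by $\Omega(\sqrt\rho\,T)$ under every full-support prior, and this order is tight for the uniform prior (Theorem~\ref{thm:prior}).
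\end{itemize}

The proofs reduce the comparison of menus to a question about single points. The \emph{slack} of a point $a$ is the distance from $a$ that the learner can maintain against every fixed mixed strategy, if it may use outcomes within $\eps$ of $\M$. We show that $\Gamma_\M(\eps)$ has the same order as the largest slack of a vertex of $\M^-$ (Theorem~\ref{thm:slack}).

For the upper bound, we integrate the learner's utility along lines of optimizer payoffs. For the lower bound, we cut a vertex of $\M^-$ off the menu. This helps the learner, but the remaining set may not be the menu of any algorithm. Repairing it by adding a few points is dangerous, because an optimizer may jump to one of them at a large cost to the learner. We instead take a Minkowski average with the whole simplex, which has a uniformly small effect on the learner's utility. The two gaps in the set of exponents then come from a first-order and a second-order analysis of the slack.

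\subsection{Takeaways and future directions}

Pure saddle points are rare in large games. A matrix with independent entries from a common continuous distribution has one with probability $m!\,n!/(m+n-1)!$ \cite{Gol57}. In most large games, then, a learner who rules out no opponent should accept linear regret, whatever its beliefs are. The reason is that the learner is indifferent between two actions at the optimizer's minimax strategy. Within distance $r$ of that strategy, it can move probability $r$ to the worse action at a cost of order $r^2$. Doing so lets it withdraw one of its worst outcomes by a distance of order $r$.

Our theorem on exponents concerns polytopal menus, and we do not address the conjecture of \cite{ACS24} on exact Pareto-optimality of other no-regret menus. Our constants depend on the game, the menu and the prior, and we make no attempt to optimize them. It would be interesting to find the exponents in Bayesian and extensive-form games, and to obtain finite-horizon versions in which $\eps$ decreases with $T$.

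\subsection{Related work}

The study of optimizers who exploit learning algorithms was initiated in \cite{BMSW18,DSS19}. The closest work to ours is \cite{ACS24}. We use its model, its description of menus, and its idea of improving a menu by deleting a vertex of $\M^-$. It gives examples of Pareto-optimal menus with high regret and asks for a characterization, which Theorem~\ref{thm:main} supplies for polytopes. The Pareto-optimality of no-swap-regret learning was extended to polytope games in \cite{ACM25}. In \cite{ACS25}, optimal commitments against a finitely supported prior are computed exactly under a no-regret constraint and approximately without it. That paper describes the Pareto-optimal algorithms as those that are optimal for some prior. Our results show when the prior can have full support.

Lin and Chen \cite{LC24} showed that average swap regret $\rho$ can raise a principal's utility by only $O(\rho)$ above the Stackelberg value, but can lower it by $\Theta(\sqrt\rho)$. The same asymmetry underlies our exponent $1/2$, and Lemma~\ref{lem:sqrt} is a version of their perturbation argument. Their bounds concern the utility of a given principal, while ours concern the learner's utility against all optimizers at once.

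The link between bounded trade-offs and strictly positive weights is classical in vector optimization \cite{ABB53,Geo68,BZ93}, and the last step of Lemma~\ref{lem:forced-prior} is an instance of it. Manelli and Vincent \cite{MV07} relate undominated mechanisms to optimal ones in multidimensional screening. Working with the optimizer's convex indirect utility is a standard method in that literature \cite{Roc87}.

\section{Model and preliminaries}

We use the model of \cite{ACS24}. The optimizer has $m\ge2$ actions, the learner has $n\ge2$, and their payoffs are $u_O,u_L\in[-1,1]^{mn}$. They play for $T$ rounds and observe each other's mixed strategies $x_t\in\Delta_m$ and $y_t\in\Delta_n$. The learner knows only $u_L$ and commits to an algorithm. The optimizer best-responds up to $o(T)$, with ties resolved in the learner's favor.

A \emph{correlated strategy profile} (CSP) is a point $\csp\in\Delta_{mn}$. Payoffs act on CSPs as linear functionals, and $x\otimes y$ denotes a product CSP. We identify actions with vertices of the simplex, and write $\BR_L(x)$ for the learner's pure best responses to $x$. We keep the two genericity assumptions of \cite{ACS24}. First, $u_L$ has a unique maximizer $\csp^+=i^*\otimes j^*$. Second, an action that is a best response to some $x$ is the unique best response to some $x'$.

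\paragraph{Menus.} The menu of an algorithm is the Hausdorff limit, as $T\to\infty$, of the convex hull of the averages $\frac1T\sum_t x_t\otimes y_t$ that the optimizer can induce. As in \cite{ACS24}, we consider algorithms for which this limit exists. For a nonempty compact convex $K\subseteq\Delta_{mn}$ and $u\in\R^{mn}$, put
\[
h_K(u)=\max_{\csp\in K}u(\csp),\qquad
V_L(K,u)=\max\{u_L(\csp):\csp\in K,\ u(\csp)=h_K(u)\}.
\]
Let $U^-(K)$ be the minimum of $u_L$ on $K$, and let $K^-$ be the face where it is attained.

A CSP $\csp$ with optimizer marginal $x$ has regret $\Reg(\csp)=\max_j u_L(x,j)-u_L(\csp)$. We use the two polytopes
\[
\M_{NR}=\{\csp:\Reg(\csp)\le0\},\qquad
\M_{NSR}=\conv\{x\otimes j:x\in\Delta_m,\ j\in\BR_L(x)\}.
\]
Both contain $\csp^+$. A menu is \emph{no-regret} if it lies in $\M_{NR}$. Let $U_{ZS}=\min_x\max_j u_L(x,j)$.

\begin{theorem}[{\cite[Section 3 and Lemma 4.3]{ACS24}}]\label{thm:acs}
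A closed convex set $\M\subseteq\Delta_{mn}$ is a menu iff for each $x\in\Delta_m$ it contains some $x\otimes y$. An algorithm with menu $\M$ earns $V_L(\M,u_O)$ per round in the limit. No-regret algorithms have no-regret menus, and no-swap-regret algorithms have menu $\M_{NSR}$. Every no-regret menu $\M$ contains $\M_{NSR}$ and has $U^-(\M)=U_{ZS}$.
\end{theorem}

\paragraph{Gains, losses and priors.} Write $z_+=\max(z,0)$ and $z_-=\max(-z,0)$. The symbol $\E$ denotes expectation over a uniform $u\in[-1,1]^{mn}$. For menus $\M$ and $\M'$, let
\[
D(u)=V_L(\M',u)-V_L(\M,u),\qquad
\Gain(\M',\M)=\E[D_+],\qquad \Loss(\M',\M)=\E[D_-].
\]

\begin{definition}[Gain function]
For $\eps\ge0$, let $\Gamma_\M(\eps)$ be the supremum of $\Gain(\M',\M)$ over all menus $\M'$ such that $V_L(\M',u)\ge V_L(\M,u)-\eps$ for every $u$.
\end{definition}

The competitors $\M'$ need not be polytopal or no-regret. A menu is \emph{Pareto-optimal} if no menu does at least as well for all payoffs and strictly better on a set of positive measure. Equivalently, $\Gamma_\M(0)=0$.

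A \emph{prior} $\cD$ is a Borel probability measure on $[-1,1]^{mn}$. It has \emph{full support} if it gives positive mass to every nonempty open subset. Let $V_L(\M,\cD)$ be the expectation of $V_L(\M,u)$ under $\cD$. A menu is \emph{optimal for $\cD$} if it maximizes this quantity over all menus.

\paragraph{Geometric preliminaries.} Norms are Euclidean, so $\Delta_{mn}$ has diameter $\sqrt2$. Constants $c,C>0$, and those in asymptotic notation, may depend on the game and on the menu under study. They never depend on $\eps$ or on the competitor.

The convex function $t\mapsto h_K(u+tu_L)$ has right derivative $V_L(K,u+tu_L)$. Hence
\begin{equation}\label{eq:envelope}
h_K(u+t_2u_L)-h_K(u+t_1u_L)=\int_{t_1}^{t_2}V_L(K,u+tu_L)\,dt.
\end{equation}
Support functions are additive under Minkowski sums, so for $\lambda\in[0,1]$,
\begin{equation}\label{eq:linear}
V_L((1-\lambda)K+\lambda K',u)=(1-\lambda)V_L(K,u)+\lambda V_L(K',u).
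\end{equation}
By Theorem~\ref{thm:acs}, such an average of two menus is a menu.

The function $V_L(K,\cdot)$ is upper semicontinuous and invariant under positive scaling. If $f\ge0$ is measurable and scale-invariant, and $Z$ is a compact neighborhood of $0$, then
\begin{equation}\label{eq:scale}
\int_Z f(u)\,du=\Theta(\E f),
\end{equation}
with constants independent of $f$, because $Z$ lies between two dilates of the cube. Finally, taking marginals is a linear operation, so for mixed strategies
\begin{equation}\label{eq:marginals}
\|x\otimes y-x'\otimes y'\|=\Theta(\|x-x'\|+\|y-y'\|).
\end{equation}

We use two classical results repeatedly or at key points.
\begin{itemize}
\item \emph{Hoffman's bound} \cite{Hof52}. For each matrix $A$ there is a constant $C$ with the following property. Whenever the system $Az\le b$ is feasible, every point $z$ is within distance $C\max_k((Az-b)_k)_+$ of a solution.
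\item \emph{Semialgebraic growth} \cite{BCR98}. A function defined by a first-order formula over the ordered field of reals is semialgebraic. A positive semialgebraic function on $(0,1]$ equals $(c+o(1))\eps^\alpha$ as $\eps\to0$, for some $c>0$ and $\alpha\in\Q$.
\end{itemize}

\section{From gains to slack}

\subsection{The slack of a CSP}

The gain function is a supremum over an infinite-dimensional family of menus. In this section we replace it with a finite-dimensional quantity. For a menu $\M$ and $x\in\Delta_m$, let
\[
R_\M(x,\eps)=\{x\otimes y: y\in\Delta_n,\ \dist(x\otimes y,\M)\le\eps\}.
\]
This set is nonempty, compact and convex.

\begin{definition}[Slack]
The \emph{slack} of a point $a\in\M$ is the function
\[
\omega_{\M,a}(\eps)=\inf_{x\in\Delta_m}\ \max_{\csp\in R_\M(x,\eps)}\|\csp-a\|.
\]
The point $a$ is \emph{forced} in $\M$ if $R_\M(x,0)=\{a\}$ for some $x$. It is \emph{forced in the limit} if $\omega_{\M,a}(0)=0$, that is, if $R_\M(x_k,0)\to\{a\}$ for some sequence $x_k$.
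\end{definition}

\begin{theorem}\label{thm:slack}
Let $\M$ be a polytopal menu containing $\csp^+$, and let $\omega_\M(\eps)$ be the maximum of $\omega_{\M,a}(\eps)$ over the vertices $a$ of $\M^-$. There are constants $c,C>0$ such that
\[
c\,\omega_\M(\eps)\le\Gamma_\M(\eps)\le C\,\omega_\M(\eps)\qquad\text{for all }\eps\in[0,1].
\]
\end{theorem}

We first record some elementary properties of the slack. Sections~\ref{sec:upper} and~\ref{sec:lower} then prepare the upper and lower bounds.

\begin{lemma}\label{lem:basic}
The function $\omega=\omega_{\M,a}$ is nondecreasing, at most $\sqrt2$, and continuous at $0$. Moreover, $\omega(k\eps)\le2k\,\omega(\eps)$ for all real $k\ge1$, and $\omega(\eps)\ge\eps/(2\sqrt m)$ for $\eps\le1$.
\end{lemma}
\begin{proof}
The first two claims are immediate. For fixed $x$, compactness shows that the maximum over $R_\M(x,\eps)$ decreases to the maximum over $R_\M(x,0)$ as $\eps\downarrow0$. Exchanging the infima over $x$ and $\eps$ gives continuity at $0$.

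Fix $x$ and $\csp_0\in R_\M(x,0)$. If $\csp\in R_\M(x,k\eps)$, then $\csp'=\csp_0+(\csp-\csp_0)/k$ lies in $R_\M(x,\eps)$. The identity $\csp-a=k(\csp'-a)-(k-1)(\csp_0-a)$ gives the scaling bound. For the last claim, put $\theta=\eps/\sqrt2$. The points $(1-\theta)\csp_0+\theta\,x\otimes j$ for $j=1,2$ lie in $R_\M(x,\eps)$, and the distance between them is $\eps\|x\|\ge\eps/\sqrt m$.
\end{proof}

\subsection{Constraints on gains}\label{sec:upper}

A competitor that loses little cannot extend far outside $\M$. The following lemma is a quantitative form of \cite[Lemma 4.4(i)]{ACS24}.

\begin{lemma}\label{lem:contain}
Let $\M$ and $\M'$ be menus with $\csp^+\in\M$.
\begin{enumerate}[(a)]
\item If $D(u)\ge-\eps$ for all $u$, then every point of $\M'$ is within distance $C\eps$ of $\M$.
\item $\int_{\|u\|\le1}(h_{\M'}(u)-h_\M(u))_+\,du\le C\Loss(\M',\M)$.
\end{enumerate}
\end{lemma}
\begin{proof}
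Choose $L$ so large that $\csp^+$ maximizes $u+Lu_L$ over $\Delta_{mn}$ whenever $\|u\|\le1$. For such $u$ we have $h_{\M'}(u+Lu_L)\le h_\M(u+Lu_L)$, so \eqref{eq:envelope} gives
\[
h_{\M'}(u)-h_\M(u)\le\int_0^L D_-(u+tu_L)\,dt.
\]
Part (a) follows because $\dist(\csp,\M)=\max_{\|u\|\le1}(u(\csp)-h_\M(u))$. For (b), integrate over $u$. The result is at most $L$ times the integral of $D_-$ over the ball of radius $1+L\|u_L\|$, and \eqref{eq:scale} applies.
\end{proof}

Next, a competitor can gain much more than it loses only by moving away from $\M^-$. We allow $\M$ to be non-polytopal here, for use in Section~\ref{sec:general}.

\begin{lemma}\label{lem:gain}
Let $\M\subseteq\cP$ be menus such that $\csp^+\in\M$, $\cP$ is a polytope, and $\M^-=\cP^-$. Then every menu $\M'$ satisfies
\[
\Gain(\M',\M)\le C\Big(\Loss(\M',\M)+\max_a\dist(a,\M')\Big),
\]
where $a$ ranges over the vertices of $\M^-$.
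\end{lemma}
\begin{proof}
Since $\cP$ has finitely many vertices, there is an $L$ with the following property. For each $v$ with $\|v\|\le1$, the point $\csp^+$ maximizes $v+Lu_L$ over $\Delta_{mn}$, and some vertex $a$ of $\cP^-$ maximizes $v-Lu_L$ over $\cP$. Both points lie in $\M$. By \eqref{eq:envelope},
\begin{align*}
\int_{-L}^L D(v+tu_L)\,dt
&=(h_{\M'}-h_\M)(v+Lu_L)+(h_\M-h_{\M'})(v-Lu_L)\\
&\le\|v-Lu_L\|\,\dist(a,\M').
\end{align*}
Let $Z$ be the cylinder $\{v+tu_L:v\perp u_L,\ \|v\|\le1,\ |t|\le L\}$. Integrating over $v$ gives $\int_Z D_+\le\int_Z D_-+C\max_a\dist(a,\M')$. Now apply \eqref{eq:scale} to both integrals.
\end{proof}

A gain that is linear in the loss is always available.

\begin{lemma}\label{lem:linear}
Every menu $\M$ containing $\csp^+$ has $\Gamma_\M(\eps)\ge c\eps$ for $\eps\in[0,1]$.
\end{lemma}
\begin{proof}
Choose an action $i\ne i^*$, a point $i\otimes y\in\M$, and an action $j$ with $y_j<1$. The menu $\M_1=\conv(\{\csp^+\}\cup\{x\otimes j:x\in\Delta_m\})$ does not contain $i\otimes y$. Hence $h_\M>h_{\M_1}$ on a nonempty open cone. Lemma~\ref{lem:contain}(b), with $\M_1$ as the reference menu, gives $\Gain(\M_1,\M)=\Loss(\M,\M_1)>0$. By \eqref{eq:linear}, the menu $(1-\eps/2)\M+(\eps/2)\M_1$ loses at most $\eps$ against each optimizer, and its gain is $(\eps/2)\Gain(\M_1,\M)$.
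\end{proof}

\subsection{Cutting and padding a menu}\label{sec:lower}

Throughout this subsection, $\M$ is a menu containing $\csp^+$, and $a\in\M^-$ is a vertex of a polytope $\cP\supseteq\M$. Put $g=u_L(\csp^+)-U^-(\M)$. This is positive, since a menu has more than one point. For $\kappa\in(0,1]$, define the open cone
\[
O_\kappa=\{u: u(a)-u(b)>2\kappa\|u\|\,\|b-a\|\text{ for every vertex }b\ne a\text{ of }\cP\}.
\]
As $\kappa\downarrow0$, these cones increase to the nonempty set of payoffs whose unique maximizer over $\cP$ is $a$. For fixed $\kappa$ and $r\in(0,1]$, let
\[
a_r=a+\kappa r(\csp^+-a),\qquad
\M[r]=\conv\big(\{\csp\in\M:\|\csp-a\|\ge r\}\cup\{a_r\}\big)\subseteq\M.
\]

\begin{lemma}\label{lem:cut}
The set $\M[r]$ has the following properties.
\begin{enumerate}[(a)]
\item If $u\in O_\kappa$, then $V_L(\M[r],u)=V_L(\M,u)+\kappa gr$.
\item We have $V_L(\M[r],u)\ge V_L(\M,u)$ unless $u$ belongs to
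\[
E_r=\{u:0<V_L(\M,u)-U^-(\M)<r\|u_L\|\}.
\]
On $E_r$ we have $V_L(\M[r],u)\ge V_L(\M,u)-r\|u_L\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $u\in O_\kappa$. By convexity, $u(a)-u(\csp)>2\kappa\|u\|\,\|\csp-a\|$ for every $\csp\in\cP\setminus\{a\}$. So the optimizer chooses $a$ from $\M$. Since $u(a)-u(a_r)\le\sqrt2\kappa r\|u\|$, it strictly prefers $a_r$ to every other generator of $\M[r]$. This proves (a).

For (b), let $\csp$ be a point that the optimizer chooses from $\M$. If $\|\csp-a\|\ge r$, then $\csp$ is still available and optimal in $\M[r]$, and the learner loses nothing. Otherwise $V_L(\M,u)<U^-(\M)+r\|u_L\|$, while $V_L(\M[r],u)\ge U^-(\M)$.
\end{proof}

The set $\M[r]$ need not be a menu. For $\lambda\in[0,1]$ we pad it to
\[
\M[r,\lambda]=(1-\lambda)\M[r]+\lambda\Delta_{mn}.
\]
By \eqref{eq:linear}, padding costs the learner little against every optimizer:
\begin{equation}\label{eq:pad}
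V_L(\M[r,\lambda],u)\ge V_L(\M[r],u)-2\lambda.
\end{equation}
The slack tells us how much padding is enough.

\begin{lemma}\label{lem:pad}
Let $\cN$ be a polytopal menu with $a\in\cN\subseteq\M$. There is a constant $H\ge1$, depending only on $\cN$, such that $\M[r,\lambda]$ is a menu whenever $\omega_{\cN,a}(\lambda/H)\ge r+2\lambda$.
\end{lemma}
\begin{proof}
We first find $H$ such that every CSP within distance $\lambda/H$ of $\cN$ lies in $(1-\lambda)\cN+\lambda\Delta_{mn}$. The cases $\lambda\in\{0,1\}$ are trivial. For $0<\lambda<1$ these polytopes have a common normal fan. So there is a finite set $W$ of unit vectors, independent of $\lambda$, such that they are described by
\[
w(\csp)\le h_\cN(w)+\lambda\big(h_{\Delta_{mn}}(w)-h_\cN(w)\big),\qquad w\in W.
\]
If the difference in parentheses is zero, every CSP satisfies the inequality. It therefore suffices to take $1/H$ smaller than all the nonzero differences.

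Now fix $x\in\Delta_m$. By hypothesis, some $\csp\in R_\cN(x,\lambda/H)$ has $\|\csp-a\|\ge r+2\lambda$. Write $\csp=(1-\lambda)\psi+\lambda\chi$ with $\psi\in\cN$ and $\chi\in\Delta_{mn}$. Then $\|\csp-\psi\|\le2\lambda$, so $\|\psi-a\|\ge r$ and $\psi\in\M[r]$. Thus $\M[r,\lambda]$ contains $\csp$, which has the form $x\otimes y$. Theorem~\ref{thm:acs} completes the proof.
\end{proof}

\subsection{Combining the bounds}

\begin{proof}[Proof of Theorem~\ref{thm:slack}]
Suppose $\M'$ loses at most $\eps$ against every optimizer. For each $x$ it contains some $x\otimes y$, and this point lies in $R_\M(x,C\eps)$ by Lemma~\ref{lem:contain}(a). Hence $\dist(a,\M')\le\omega_{\M,a}(C\eps)$ for every $a\in\M$. Lemma~\ref{lem:gain} with $\cP=\M$, followed by Lemma~\ref{lem:basic}, gives
\[
\Gain(\M',\M)=O(\eps+\omega_\M(C\eps))=O(\omega_\M(\eps)).
\]

For the lower bound, fix a vertex $a$ of $\M^-$. Apply Section~\ref{sec:lower} with $\cN=\cP=\M$, choosing $\kappa$ so that $O_\kappa\ne\emptyset$. The function $V_L(\M,\cdot)$ takes finitely many values. So there is a $c_0\in(0,1/2]$ such that $E_r=\emptyset$ for all $r\le\sqrt2c_0$. Put
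\[
\lambda=\eps/2,\qquad s=\omega_{\M,a}(\lambda/H),\qquad r=c_0s,\qquad C_0=\max\{2,\,2/(\kappa gc_0)\}.
\]
Lemma~\ref{lem:basic} gives $s\ge\omega_{\M,a}(\eps)/(4H)$, so it suffices to show that $\Gamma_\M(\eps)=\Omega(s)$.

If $s\le C_0\eps$, this follows from Lemma~\ref{lem:linear}. Otherwise $r>0$ and $s\ge r+2\lambda$, so $\M[r,\lambda]$ is a menu by Lemma~\ref{lem:pad}. By Lemma~\ref{lem:cut} and \eqref{eq:pad}, it loses at most $\eps$ against every optimizer. On the fixed open cone $O_\kappa$ it gains at least $\kappa gc_0s-\eps\ge\kappa gc_0s/2$.
\end{proof}

\section{Characterizing Pareto exponents}

We can now state our main result.

\begin{theorem}\label{thm:main}
For every polytopal menu $\M$ there is an exponent
\[
\alpha(\M)\in\{1,\ 1/2\}\cup(\Q\cap[0,1/3])
\]
such that $\Gamma_\M(\eps)=\Theta(\eps^{\alpha(\M)})$ for $\eps\in(0,1]$. Each number in this set is the exponent of a polytopal menu in some game. Moreover:
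\begin{enumerate}[(i)]
\item The following are equivalent: $\alpha(\M)>0$; $\M$ is Pareto-optimal; $\csp^+\in\M$ and every vertex of $\M^-$ is forced in the limit.
\item The following are equivalent: $\alpha(\M)=1$; $\M$ is optimal for some full-support prior; $\csp^+\in\M$ and every vertex of $\M^-$ is forced.
\end{enumerate}
\end{theorem}

Section~\ref{sec:gaps} excludes exponents in $(1/2,1)$ and $(1/3,1/2)$. Section~\ref{sec:priors} relates forced vertices to priors. We finish the proof in Section~\ref{sec:complete}, and compute the exponents of no-regret menus in Section~\ref{sec:nr}.

\subsection{Constraints on slack}\label{sec:gaps}

\begin{lemma}\label{lem:gap1}
Let $\M$ be a polytopal menu and $a\in\M$. For $\eps\in(0,1]$, we have $\omega_{\M,a}(\eps)=\Theta(\eps)$ if $a$ is forced, and $\omega_{\M,a}(\eps)=\Omega(\sqrt\eps)$ otherwise.
\end{lemma}
\begin{proof}
The product CSPs form a compact set. If $a$ is not among them, it is not forced and $\omega_{\M,a}(0)>0$. So let $a=x^*\otimes y^*$.

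If $a$ is forced, then $y^*$ is the only solution of the linear system $y\in\Delta_n$, $x^*\otimes y\in\M$. Hoffman's bound gives $\|y-y^*\|=O(\dist(x^*\otimes y,\M))$ for $y\in\Delta_n$. Thus the slack is $O(\eps)$, and Lemma~\ref{lem:basic} gives the matching lower bound.

If $a$ is not forced, fix $y'\ne y^*$ with $x^*\otimes y'\in\M$. Given $x$, choose $y_0$ with $x\otimes y_0\in\M$. If $\|x-x^*\|\ge\sqrt\eps$, this point is at distance $\Omega(\sqrt\eps)$ from $a$ by \eqref{eq:marginals}. Otherwise put $y_1=(1-\sqrt\eps)y_0+\sqrt\eps\,y'$. By convexity,
\[
\dist(x\otimes y_1,\M)\le\sqrt\eps\,\|(x-x^*)\otimes y'\|\le\eps.
\]
Since $(y_1-y^*)-(1-\sqrt\eps)(y_0-y^*)=\sqrt\eps\,(y'-y^*)$, one of $y_0,y_1$ is at distance at least $\sqrt\eps\,\|y'-y^*\|/2$ from $y^*$. Apply \eqref{eq:marginals} again.
\end{proof}

The second gap comes from a second-order expansion. At distance $s$ from $a$, this expansion has error $O(s^3)$. If some strategy holds the learner within distance $s$ of $a$ with a tolerance much larger than $s^3$, then the first two orders must be responsible. We show that they then have the same effect at every smaller scale.

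\begin{lemma}\label{lem:gap2}
Let $\M$ be a polytopal menu and $a\in\M$. If $\omega_{\M,a}(\eps)=o(\eps^{1/3})$ as $\eps\to0$, then $\omega_{\M,a}(\eps)=O(\sqrt\eps)$.
\end{lemma}
\begin{proof}
Since $\omega_{\M,a}(0)=0$, the point $a$ is a product $x^*\otimes y^*$. Describe $\M$, inside the hyperplane of matrices with entry sum $1$, by finitely many affine inequalities $g_k\le0$. Let $J$ index those that are tight at $a$. Throughout the proof, vectors named $\xi$ lie in $\R^m$, vectors named $\eta$ or $\zeta$ lie in $\R^n$, and all have coordinate sum $0$. We can write
\[
F(\xi,\eta):=\big(g_k((x^*+\xi)\otimes(y^*+\eta))\big)_{k\in J}=S\xi+Q\eta+B(\xi,\eta),
\]
where $S$ and $Q$ are linear and $B$ is bilinear. A subscript $I\subseteq J$ selects the coordinates in $I$.

\emph{Step 1: choosing a direction.} Take a sequence $\eps\to0$. By the hypothesis and \eqref{eq:marginals}, for each term there are $s>0$ and $x=x^*+\xi\in\Delta_m$ such that $s^3=o(\eps)$, $\|\xi\|\le s$, and
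\begin{equation}\label{eq:trapped}
\|y-y^*\|\le s\quad\text{whenever } x\otimes y\in R_\M(x,\eps).
\end{equation}
Choose $\eta$ with $x\otimes(y^*+\eta)\in\M$. Then $\|\eta\|\le s$ and $F(\xi,\eta)\le0$. After passing to a subsequence, there is a fixed $I\subseteq J$ such that $F_k(\xi,\eta)/s^2$ is bounded for $k\in I$ and tends to $-\infty$ for $k\in J\setminus I$.

Since $B(\xi,\eta)=O(s^2)$, the pair $(\xi/s,\eta/s)$ satisfies the homogeneous system
\begin{equation}\label{eq:first}
S\xi_1+Q\eta_1\le0,\qquad S_I\xi_1+Q_I\eta_1=0
\end{equation}
up to an error of $O(s)$. By Hoffman's bound, for each term there is an exact solution $(\xi_1,\eta_1)$ with $\|\xi_1-\xi/s\|=O(s)$. In particular $\|\xi_1\|=O(1)$.

\emph{Step 2: a second-order obstruction.} We claim that, for all sufficiently late terms, the system
\begin{equation}\label{eq:second}
\|\zeta\|=1,\qquad Q\zeta\le0,\qquad Q_I\zeta'+B_I(\xi_1,\zeta)\le0
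\end{equation}
has no solution $(\zeta,\zeta')$. Suppose it has one for infinitely many terms. Applying Hoffman's bound to the last inequality, at the point $\zeta'=0$, we may assume $\|\zeta'\|=O(1)$. Put $\eta'=\eta+3s\zeta+3s^2\zeta'$. Then
\[
F(\xi,\eta')=F(\xi,\eta)+3sQ\zeta+3s^2\big(Q\zeta'+B(\xi_1,\zeta)\big)+O(s^3).
\]
The coordinates in $I$ are at most $O(s^3)$. The other coordinates are at most $F_k(\xi,\eta)+O(s^2)$, which is eventually negative. The inequalities outside $J$ also hold eventually, since $x\otimes(y^*+\eta')\to a$.

By Hoffman's bound, $x\otimes(y^*+\eta')$ is within $O(s^3)$ of some point of $\M$. The learner's marginal $y\in\Delta_n$ of that point is within $O(s^3)$ of $y^*+\eta'$. For late terms we therefore have
\[
\dist(x\otimes y,\M)=O(s^3)\le\eps,\qquad \|y-y^*\|\ge2s-O(s^2)>s.
\]
This contradicts \eqref{eq:trapped} and proves the claim.

\emph{Step 3: passing to smaller scales.} Fix one solution $(\xi_1,\eta_1)$ of \eqref{eq:first} for which \eqref{eq:second} is infeasible. For small $\delta>0$, the point $a+\delta(\xi_1\otimes y^*+x^*\otimes\eta_1)$ lies in $\M$ by \eqref{eq:first}. So its marginal $x_\delta=x^*+\delta\xi_1$ lies in $\Delta_m$. We show that $\|y-y^*\|=O(\delta)$ whenever $x_\delta\otimes y\in R_\M(x_\delta,\delta^2)$. By \eqref{eq:marginals} this gives $\omega_{\M,a}(\delta^2)=O(\delta)$, as required.

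Suppose not. Then along some sequence $\delta\to0$ there are such strategies $y=y^*+\delta\eta_1+t_\delta\zeta_\delta$, with $\|\zeta_\delta\|=1$, $t_\delta/\delta\to\infty$ and $\zeta_\delta\to\zeta$. The inequality $F(\delta\xi_1,y-y^*)\le O(\delta^2)$ becomes
\[
\delta(S\xi_1+Q\eta_1)+t_\delta Q\zeta_\delta+\delta t_\delta B(\xi_1,\zeta_\delta)\le O(\delta^2).
\]
Dividing by $t_\delta$ and taking limits gives $Q\zeta\le0$. On $I$ the first term vanishes, and dividing by $\delta t_\delta$ gives
\[
Q_I(\zeta_\delta/\delta)+B_I(\xi_1,\zeta_\delta)\le o(1).
\]
The set $\{b:Q_I\zeta'+b\le0\text{ for some }\zeta'\}$ is a projection of a polyhedron, so it is closed. It therefore contains $B_I(\xi_1,\zeta)$. This gives a solution of \eqref{eq:second}, a contradiction.
\end{proof}

\subsection{Priors and forced vertices}\label{sec:priors}

If the vertices of $\M^-$ are forced, every gain is accompanied by a comparable \emph{average} loss. This is enough to produce a prior.

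\begin{lemma}\label{lem:forced-prior}
Let $\M\subseteq\cP$ be as in Lemma~\ref{lem:gain}, and suppose every vertex of $\cP^-$ is forced in $\cP$. Then $\Gain(\M',\M)\le C\Loss(\M',\M)$ for every menu $\M'$. Moreover, $\M$ is optimal for a prior whose density lies between two positive constants.
\end{lemma}
\begin{proof}
Let $a=x^*\otimes y^*$ be a vertex of $\cP^-$. Let $N_a$ be the set of $u$ with $\|u\|\le1$ that are maximized over $\cP$ at $a$. It is convex and has nonempty interior. Define
\[
q(z)=\int_{N_a}(u(z))_+\,du
\]
on the closed polyhedral cone $Z_a=\{t(x^*\otimes y-a):t\ge0,\ y\in\Delta_n\}$.

If $q(z)=0$, then $u(z)\le0$ for all $u\in N_a$, so $z$ lies in the tangent cone of $\cP$ at $a$. For small $t>0$ we then have $a+tz\in R_\cP(x^*,0)=\{a\}$, so $z=0$. Since $q$ is continuous and positively homogeneous, it follows that $q(z)\ge c\|z\|$ on $Z_a$.

Any menu $\M'$ contains some $a'=x^*\otimes y$. For $u\in N_a$ we have $h_{\M'}(u)-h_\M(u)\ge u(a'-a)$. Lemma~\ref{lem:contain}(b) now gives
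\[
c\,\dist(a,\M')\le q(a'-a)\le C\Loss(\M',\M).
\]
The first claim follows from Lemma~\ref{lem:gain}. We may assume that its constant $C$ is at least $1$.

Let $\mathcal F=\{f\in L^\infty([-1,1]^{mn}):1\le f\le C\}$, a convex weak-$*$ compact set. As $\M'$ ranges over all menus, the differences $D$ form a convex subset of $L^1$, by \eqref{eq:linear}. Sion's minimax theorem \cite{Sio58} applies to a separately continuous bilinear function on two convex sets, one of them compact. It gives
\[
\min_{f\in\mathcal F}\,\sup_{D}\,\E[fD]=\sup_D\,\min_{f\in\mathcal F}\,\E[fD]=\sup_D\big(\E[D_+]-C\,\E[D_-]\big)\le0.
\]
After normalization, a minimizing $f$ is the required density.
\end{proof}

In the other direction, a single unforced vertex can be exploited. The argument needs no regularity of the menu or of the prior.

\begin{lemma}\label{lem:unforced-prior}
Let $\cN\subseteq\M\subseteq\cP$ be menus, where $\cN$ and $\cP$ are polytopes and $\csp^+\in\M$. Suppose $a\in\cN\cap\M^-$ is a vertex of $\cP$ that is not forced in $\cN$. Let $\cD$ have full support. Then there is a $c>0$ such that, for all small $\lambda>0$, some menu $\M'\subseteq(1-\lambda)\M+\lambda\Delta_{mn}$ satisfies
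\[
V_L(\M',\cD)\ge V_L(\M,\cD)+c\sqrt\lambda.
\]
\end{lemma}
\begin{proof}
Use the construction of Section~\ref{sec:lower}, choosing $\kappa$ so that $\cD(O_\kappa)>0$. By Lemma~\ref{lem:gap1}, $\omega_{\cN,a}(\lambda/H)\ge2c_1\sqrt\lambda$ for some $c_1>0$. Put $r=c_1\sqrt\lambda$. For small $\lambda$, Lemma~\ref{lem:pad} shows that $\M'=\M[r,\lambda]$ is a menu. By Lemma~\ref{lem:cut} and \eqref{eq:pad},
\[
V_L(\M',\cD)-V_L(\M,\cD)\ge r\big(\kappa g\,\cD(O_\kappa)-\|u_L\|\,\cD(E_r)\big)-2\lambda.
\]
The sets $E_r$ decrease to the empty set as $r\downarrow0$, so $\cD(E_r)\to0$. The right side is therefore $\Omega(\sqrt\lambda)$.
\end{proof}

\subsection{Completing the proof}\label{sec:complete}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $\csp^+\notin\M$. As in \cite[Lemma 4.2]{ACS24}, consider the menu $\conv(\M\cup\{\csp^+\})$. Each optimizer either keeps its choice or moves to $\csp^+$, and all payoffs in an open cone around $u_L$ do move. So $\Gamma_\M(0)>0$, the exponent is $0$, and all the statements in (i) and (ii) are false.

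Now let $\csp^+\in\M$, and let $a$ be a vertex of $\M^-$. The function $\omega_{\M,a}$ is semialgebraic. By Lemma~\ref{lem:basic} and semialgebraic growth, it is $\Theta(\eps^{\alpha_a})$ on $(0,1]$ for a rational $\alpha_a\in[0,1]$. Lemmas~\ref{lem:gap1} and~\ref{lem:gap2} exclude $\alpha_a\in(1/2,1)$ and $\alpha_a\in(1/3,1/2)$. Theorem~\ref{thm:slack} then gives the claimed order of $\Gamma_\M$, with $\alpha(\M)=\min_a\alpha_a$.

For (i), continuity of the slack at $0$ shows that $\alpha(\M)>0$ iff $\omega_\M(0)=0$. This says that every vertex of $\M^-$ is forced in the limit. By Theorem~\ref{thm:slack} at $\eps=0$, it is also equivalent to Pareto-optimality.

For (ii), Lemma~\ref{lem:gap1} shows that $\alpha(\M)=1$ iff every vertex of $\M^-$ is forced. In that case Lemma~\ref{lem:forced-prior}, with $\cP=\M$, gives a full-support prior. Otherwise Lemma~\ref{lem:unforced-prior}, with $\cN=\cP=\M$, shows that there is none.

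It remains to realize each exponent. The menu $\{x\otimes j:x\in\Delta_m\}$ has exponent $0$ if $j\ne j^*$. It has exponent $1$ if $j=j^*$, since all its points are forced. The exponent $1/2$ is realized in Theorem~\ref{thm:nr}, for example by $\M_{NSR}$ in a generic small perturbation of matching pennies. The rationals in $(0,1/3]$ are realized in Appendix~\ref{app:examples}. These two arguments use only the parts of the theorem proved above.
\end{proof}

\subsection{Implications for no-regret and no-swap-regret menus}\label{sec:nr}

We say that $u_L$ has a \emph{strict saddle} if there is a learner action $j$ such that $\BR_L(i)=\{j\}$ for every action $i$ minimizing $u_L(i,j)$. When the entries of $u_L$ are distinct, this says that the zero-sum game with payoff $u_L$ has a pure equilibrium.

\begin{theorem}\label{thm:nr}
Let $\M$ be a polytopal no-regret menu. For $\eps\in(0,1]$,
\[
\Gamma_\M(\eps)=
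\begin{cases}
\Theta(1)&\text{if }\M^-\ne\M^-_{NSR},\\
\Theta(\sqrt\eps)&\text{if }\M^-=\M^-_{NSR}\text{ and $u_L$ has no strict saddle},\\
\Theta(\eps)&\text{if $u_L$ has a strict saddle (which implies $\M^-=\M^-_{NSR}$).}
\end{cases}
\]
\end{theorem}

Together with Theorem~\ref{thm:main}(i), this contains \cite[Theorem 4.1]{ACS24}. The proof needs two lemmas.

\begin{lemma}\label{lem:saddle}
If $u_L$ has a strict saddle, then $\M^-_{NR}=\M^-_{NSR}$, and each vertex of this face is forced in $\M_{NR}$. Otherwise, some vertex of $\M_{NR}$ lies in $\M^-_{NSR}$ and is not forced in $\M_{NSR}$.
\end{lemma}
\begin{proof}
Let $j$ witness a strict saddle, and let $I$ be the set of actions minimizing $u_L(\cdot,j)$. The minimum equals $U_{ZS}$, since $j$ guarantees it and is a best response to each $i\in I$. Let $\csp\in\M^-_{NR}$ have optimizer marginal $x$. Then $u_L(x,j)\le u_L(\csp)=U_{ZS}$, so $x$ is supported on $I$. Against an action in $I$, every action other than $j$ earns less than $U_{ZS}$. Hence $\csp=x\otimes j$. Both faces therefore equal $\conv\{i\otimes j:i\in I\}$. Each $i\otimes j$ is forced in $\M_{NR}$ because $\BR_L(i)=\{j\}$.

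For the second claim, consider the polytope of minimax strategies
\[
X=\{x\in\Delta_m:u_L(x,k)\le U_{ZS}\text{ for all }k\}.
\]
Suppose each point of $X$ has a unique best response. Take $x\in X$ with $\BR_L(x)=\{j\}$, and let $i$ be any minimizer of $u_L(\cdot,j)$. On the segment from $x$ to $i$ we have $u_L(\cdot,j)\le U_{ZS}$. So any point of the segment at which $j$ is a best response lies in $X$, and $j$ is the unique best response there. The set of these points is thus nonempty, closed and open in the segment. It follows that $\BR_L(i)=\{j\}$, so $u_L$ has a strict saddle.

Hence, without a strict saddle, some point of $X$ has two best responses $j\ne k$. The face of $X$ on which $u_L(\cdot,j)=u_L(\cdot,k)=U_{ZS}$ is then nonempty, so it contains a vertex $x^*$ of $X$. The point $a=x^*\otimes j$ lies in $\M^-_{NSR}$. It is not forced, because $x^*\otimes k\in\M_{NSR}$. Finally, suppose $a$ is the midpoint of two points of $\M_{NR}$. Each has the form $x\otimes j$, has no regret, and has value $U_{ZS}$, so $x\in X$. Since $x^*$ is a vertex of $X$, both points equal $a$.
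\end{proof}

\begin{lemma}\label{lem:sqrt}
For each vertex $a$ of $\M_{NSR}$ and each $\rho\in(0,1]$, there is an $x\in\Delta_m$ such that every CSP $x\otimes y$ with regret at most $\rho$ is within distance $C\sqrt\rho$ of $a$.
\end{lemma}
\begin{proof}
Write $a=x^*\otimes j$ with $j\in\BR_L(x^*)$. By our standing assumption, there is an $\hat x$ against which $j$ beats every other action by some margin $\gamma>0$. Put $x=(1-\sqrt\rho)x^*+\sqrt\rho\,\hat x$. Then $\Reg(x\otimes y)\ge\gamma\sqrt\rho\,(1-y_j)$. So regret at most $\rho$ implies $1-y_j\le\sqrt\rho/\gamma$, and \eqref{eq:marginals} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nr}]
By Theorem~\ref{thm:acs}, we have $\csp^+\in\M$ and $\M^-_{NSR}\subseteq\M^-\subseteq\M^-_{NR}$. In each case we find the order of $\omega_\M$ and apply Theorem~\ref{thm:slack}.

If $\M^-\ne\M^-_{NSR}$, some vertex $a$ of $\M^-$ lies outside $\M_{NSR}$. Every set $R_\M(x,0)$ meets $\M_{NSR}$, so $\omega_{\M,a}(0)\ge\dist(a,\M_{NSR})>0$.

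If there is a strict saddle, Lemma~\ref{lem:saddle} shows that the three faces coincide and that their vertices are forced in $\M$. Lemma~\ref{lem:gap1} gives $\omega_\M(\eps)=\Theta(\eps)$.

In the remaining case, Lemma~\ref{lem:saddle} gives a vertex of $\M^-$ that is not forced in $\M$, so $\omega_\M(\eps)=\Omega(\sqrt\eps)$. Every CSP within $\eps$ of $\M$ has regret $O(\eps)$, and every vertex of $\M^-$ is a vertex of $\M_{NSR}$. Lemma~\ref{lem:sqrt} therefore gives $\omega_\M(\eps)=O(\sqrt\eps)$.
\end{proof}

\section{General no-regret algorithms and priors}\label{sec:general}

For algorithms such as multiplicative weights, it is difficult to tell whether the menu is a polytope. In this section we remove that hypothesis from Theorem~\ref{thm:main}(ii) for all no-regret menus. This is possible because each of them lies between the polytopes $\M_{NSR}$ and $\M_{NR}$, which share the vertex that we need to cut.

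Let $\OPT_\cD(\rho)$ be the supremum of $V_L(\M,\cD)$ over menus all of whose points have regret at most $\rho$. These are the menus of algorithms with regret at most $\rho T+o(T)$.

\begin{theorem}\label{thm:prior}
A no-regret menu, not necessarily polytopal, is optimal for some full-support prior iff $u_L$ has a strict saddle. More precisely:
\begin{enumerate}[(i)]
\item If $u_L$ has a strict saddle, then every no-regret menu $\M$ has $\Gamma_\M(\eps)=\Theta(\eps)$ and is optimal for a prior whose density lies between two positive constants.
\item Otherwise, for every full-support prior $\cD$ there is a $c>0$ such that
\[
\OPT_\cD(\rho)\ge\OPT_\cD(0)+c\sqrt\rho\qquad\text{for all }\rho\in[0,1].
\]
For the uniform prior, $\OPT_\cD(\rho)-\OPT_\cD(0)=\Theta(\sqrt\rho)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), Lemma~\ref{lem:saddle} lets us apply Lemma~\ref{lem:forced-prior} with $\cP=\M_{NR}$. This gives the prior and the bound $\Gamma_\M(\eps)=O(\eps)$. Lemma~\ref{lem:linear} gives the lower bound.

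For (ii), we first check that $\OPT_\cD(0)$ is attained. The no-regret menus are the closed convex sets between $\M_{NSR}$ and $\M_{NR}$, and these form a compact space under the Hausdorff metric. Suppose $\M_k\to\M$. Any limit of maximizers of $u$ over $\M_k$ maximizes $u$ over $\M$, so $\limsup_k V_L(\M_k,u)\le V_L(\M,u)$. Since $V_L$ is bounded, Fatou's lemma shows that $V_L(\cdot,\cD)$ is upper semicontinuous. Let $\M$ be a maximizer.

Apply Lemma~\ref{lem:unforced-prior} to $\M_{NSR}\subseteq\M\subseteq\M_{NR}$, with the vertex from Lemma~\ref{lem:saddle} and with $\lambda=\rho/2$. Regret is convex and at most $2$, so all points of the resulting menu have regret at most $\rho$. This proves the lower bound for small $\rho$. Since $\OPT_\cD$ is nondecreasing, the bound extends to $[0,1]$ after decreasing $c$.

Finally, let $\cD$ be uniform, and let $\M'$ be a menu with regret at most $\rho\in(0,1]$. For a large constant $C$, put
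\[
\M''=\{\csp\in\M_{NR}:\dist(\csp,\M')\le C\sqrt\rho\}.
\]
By Lemma~\ref{lem:sqrt}, this closed convex set contains every vertex of $\M_{NSR}$, so it is a no-regret menu. By Hoffman's bound, each point of $\M'$ is within $O(\rho)$ of a point of $\M_{NR}$, and that point lies in $\M''$. Hence $|h_{\M'}(u)-h_{\M''}(u)|\le C\sqrt\rho\,\|u\|$ for all $u$. Apply \eqref{eq:envelope} on each chord of the cube parallel to $u_L$, and integrate over the chords. We obtain
\[
V_L(\M',\cD)\le V_L(\M'',\cD)+O(\sqrt\rho)\le\OPT_\cD(0)+O(\sqrt\rho).\qedhere
\]
\end{proof}

Thus, without a strict saddle, every full-support prior has an algorithm that earns $\Omega(T)$ more in expectation than every no-regret algorithm. This also covers no-regret algorithms whose finite-horizon menus do not converge. Their value is defined in \cite{ACS24} by a lower limit over horizons, so it is at most the value of any subsequential limit menu, and such limits are no-regret menus \cite[Appendix D]{ACS24}.

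\appendix

\section{Examples of menus with prescribed exponent}\label{app:examples}

\begin{lemma}
Every rational $\alpha\in(0,1/3]$ is the Pareto exponent of a polytopal menu in a game with three optimizer actions.
\end{lemma}
\begin{proof}
Write $\alpha=1/(\beta+2)$, where $\beta=q/p$ for integers $q\ge p\ge1$. Put $N=p+q$. The optimizer has actions $0,1,2$, and the learner has actions $o,d_1,d_2,c_0,\dots,c_{N-1}$. Choose a generic $u_L$ whose smallest entry is at $(0,o)$ and whose largest entry is at $(1,o)$.

Write $\csp(\cdot,j)=\sum_i\csp(i,j)$. Let $\M$ be the polytope of CSPs that satisfy the inequalities on the left below. On the right we show their form for a product $x\otimes y$, where $z_h=y_{c_h}$ and $w_k=y_{d_k}$.
\[
\begin{array}{l@{\qquad\qquad}l@{\qquad}l}
\csp(1,c_h)\le\csp(\cdot,c_{h+p}) & x_1z_h\le z_{h+p} & (0\le h<q)\\[2pt]
\csp(\cdot,c_h)\le\csp(2,c_{h-q}) & z_h\le x_2z_{h-q} & (q\le h<N)\\[2pt]
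\csp(1,d_1)\le\csp(\cdot,d_2) & x_1w_1\le w_2 &\\[2pt]
\csp(2,d_2)\le0 & x_2w_2\le0 &
\end{array}
\]
Every $x\otimes o$ lies in $\M$. Hence $\M$ is a menu, it contains $\csp^+$, and $\M^-$ is the single point $a=0\otimes o$.

By Hoffman's bound, the distance from a CSP to $\M$ has the same order as its largest violation of these inequalities. By \eqref{eq:marginals}, $\|x\otimes y-a\|$ has the same order as
\[
d(x,y)=x_1+x_2+(1-y_o).
\]
Fix $\delta\in(0,1/2]$ and put $\tau=\delta^{\beta+2}$. We prove two claims.

\emph{For every $x$, some $y$ has violation at most $\tau$ and $d(x,y)\ge\delta$.} If $x_1\ge\delta$, take $y=o$. If $x_2\ge x_1^\beta$, put all the mass on the actions $c_h$, with $z_h$ proportional to $x_1^{h/p}$ (where $0^0=1$). All the inequalities then hold, and $y_o=0$. In the remaining case $x_1<\delta$ and $x_2<\delta^\beta$. Take $w_1=\delta$ and $w_2=\delta x_1$, and put the rest of the mass on $o$. Only the last inequality can fail, and its violation is $\delta x_1x_2\le\tau$.

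\emph{For some $x$, every $y$ with violation at most $\tau$ has $d(x,y)=O(\delta)$.} Take $x_1=\delta$ and $x_2=\delta^\beta/2$. The last two inequalities give $w_2\le2\delta^2$ and $w_1\le3\delta$. Put $b_h=z_h\delta^{-h/p}$. Since $\tau\delta^{-N/p}=\delta$, the first two families give
\[
b_h\le b_{h+p}+\delta\quad(h<q),\qquad
b_h\le\tfrac12b_{h-q}+\delta\quad(h\ge q).
\]
In both cases the new index is $h+p$ modulo $N$, so $N$ steps return to $h$. At least one step is of the second kind, because steps of the first kind increase the index. Therefore $b_h\le b_h/2+N\delta$, and so $z_h\le b_h\le2N\delta$.

The two claims and the scaling bound of Lemma~\ref{lem:basic} give $\omega_{\M,a}(\delta^{\beta+2})=\Theta(\delta)$. By Theorem~\ref{thm:slack}, the exponent of $\M$ is $1/(\beta+2)=\alpha$.
\end{proof}

\end{document}
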